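# Estimation of the Joint Distribution of Disease Onset and Death in a Survival-Sacrifice Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Survival-sacrifice data identify the marginal distribution functions $F_1$ and $F_2$ of the onset time $T_1$ and the time $T_2\ge T_1$ of death from the disease, but not their joint law. We ask how well the set of compatible joint laws can be estimated, and what can be learned about the duration $T_2-T_1$. We assume that $T_2\le1$, and that the sacrifice time has a density bounded away from zero and infinity on $[0,1]$ and exceeds 1 with positive probability.

If $F_2$ is Hölder of order $\alpha\le1$, we show that the set of all maximum likelihood estimators (MLEs) converges to the identified set in Hausdorff–Wasserstein distance at rate $(\log n/n)^{\alpha/(2\alpha+1)}$, and that this rate is minimax. Nothing is assumed about $F_1$, and the constraint $F_1\ge F_2$ may be active. The proof uses a Lipschitz stability theorem for sets of ordered couplings.

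The two ends of the identified interval for the variance of the duration behave differently. The lower end is uniformly estimable at rate $n^{-1/2}$, while the upper end has the same minimax rate as the whole set. For a known continuous sacrifice density, we find the exact local asymptotic minimax constant for the upper end at smooth nondegenerate models, where the rate is $(\log n/n)^{1/3}$.

**AMS subject classifications:** Primary 62N02, 62G20; secondary 49Q22.

**Keywords and phrases:** MLE, survival-sacrifice model, partial identification, ordered couplings, self-consistency equation, exact minimax constant.

## 1. Introduction

Let $T_1$ be the time at which an animal develops an occult tumor, and $T_2\ge T_1$ the time at which the tumor would kill it. Let $C$ be an independent time of death from another cause, which we call a sacrifice. The data are $n\ge2$ independent copies of
$$X=(Y,\Delta_1,\Delta_2)=(T_2\wedge C,\ 1_{\{T_1\le C\}},\ 1_{\{T_2\le C\}}).$$
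The law $H$ of $(T_1,T_2)$ belongs to the set $\mathcal H$ of all laws on $\{0\le t_1\le t_2\le1\}$. Throughout, the distribution function $G$ of $C$ has a density $g$, and for some $c>0$,
$$c\le g\le 1/c\ \text{ on }[0,1],\qquad 1-G(1)\ge c.\tag{1.1}$$
The letter $B$ denotes constants depending only on $c$.

Write $F_1,F_2$ for the marginal distribution functions of $H$, and put $S_j=1-F_j$ and $D=F_1-F_2$. The indicators of a sacrifice without and with a tumor are $a=1-\Delta_1$ and $b=\Delta_1-\Delta_2$. Given $C$, their means are $S_1(C)$ and $D(C)$. The log-likelihood is
$$\ell(H)=\sum_{i=1}^n\Big\{a_i\log S_1(Y_i)+b_i\log D(Y_i)+\Delta_{2,i}\log\big(F_2(Y_i)-F_2(Y_i-)\big)\Big\}.\tag{1.2}$$

Nonparametric estimation of $F_1$ and $F_2$ goes back to [6] and [17]. A weighted least squares estimator of $F_1$ was proposed in [12], and its cube root limit was found in [9]. A rate for a pseudo-likelihood estimator in a related model is given in [14]. Gomes, Groeneboom and Wellner [10] characterized the joint MLE of $(F_1,F_2)$ and proved its consistency for continuously differentiable, strictly ordered marginals. The lag between onset and death is estimated from fitted survival curves in [1].

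The EM algorithm of [17] and [10] returns more than two marginals: its output is a bivariate law. We ask what the bivariate maximizers of (1.2) estimate. The law of $X$ determines $F_1$ and $F_2$ and depends on $H$ only through them. The objects to compare are therefore
$$\mathcal I(H)=\{H'\in\mathcal H:\ H'\text{ has the marginals of }H\},\qquad \hat{\mathcal I}_n=\operatorname*{argmax}_{\mathcal H}\ell .$$
Let $W$ be the 1-Wasserstein distance for the $\ell_1$ metric on $[0,1]^2$, and let $d$ be the associated Hausdorff distance between sets of laws.

For known marginals, the extreme elements of $\mathcal I(H)$ in the concordance order are understood. For $s<t$, every $H'\in\mathcal I(H)$ satisfies
$$\big(F_1(s)-F_2(t)\big)_+\le H'(T_1\le s,\,T_2>t)\le m(s,t):=\inf_{[s,t]}D .$$
The comonotone coupling attains the lower bound. One element of $\mathcal I(H)$ attains the upper bound for all $s<t$ simultaneously; see [2, Theorem 6] and [16, Corollary 2.4]. Since $E(T_2-T_1)^2=2\iint_{s<t}P(T_1\le s,T_2>t)\,ds\,dt$, the variance of the duration ranges over an interval $[V^-(H),V^+(H)]$. Here $V^-$ is the comonotone value and
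$$V^+(H)=2\iint_{0<s<t<1}m(s,t)\,ds\,dt-\mu^2,\qquad \mu=\int_0^1D(y)\,dy.\tag{1.3}$$
Nutz and Wang [16] study this bound for monotone treatment effects; see [5] for recent work in that setting. They show that the extremal coupling is weakly continuous at atomless marginals. We know of no earlier quantitative stability result for $\mathcal I(H)$, and of no rates for estimating it or $V^\pm$ from survival-sacrifice data.

The paper is organized as follows. Section 2 shows that $\mathcal I(H)$ is Lipschitz in the marginals for the Kolmogorov distance. Section 3 gives a finite-sample bound for the marginals of the MLE, valid for all $H\in\mathcal H$. In Section 4 we deduce that $\hat{\mathcal I}_n$ attains the minimax rate, without tuning, over Hölder classes for $F_2$ of every order $\alpha\le1$. Section 5 gives the $n^{-1/2}$ rate for $V^-$ and, for known $G$ and under regularity conditions, the exact local minimax constant for $V^+$. Section 6 contains concluding remarks, and the constant is derived in the Appendix.

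## 2. Stability of the identified set

Changing the marginals of a coupling by quantile transformations may create pairs with $T_2<T_1$. Their total mass can be large even when the change is small. The next lemma shows that only the mass crossing any single time matters. Its proof is a fractional version of the classical fact that a minimal cover by intervals covers no point more than twice.

**Lemma 2.1.** *Let $\pi$ be a law on $[0,1]^2$ whose marginals satisfy $F_1\ge F_2$. Put $\beta(x)=\pi(T_2\le x<T_1)$ and $\bar\beta=\sup_x\beta(x)$. Then some $H\in\mathcal H$ with the same marginals satisfies $W(\pi,H)\le4\bar\beta$.*

*Proof.* Let $\pi^+$ be the restriction of $\pi$ to $\{T_1\le T_2\}$, and let $\pi^-=\pi-\pi^+$. For a measure $\nu$ write $[\nu](x)=\nu(T_1\le x<T_2)$. Then $[\pi^+]-\beta=F_1-F_2\ge0$.

Among the measures $\nu\le\pi^+$ with $[\nu]\ge\beta$, choose one of least mass. It exists because their densities form a nonempty weak\* compact subset of $L_\infty(\pi^+)$.

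We claim that $[\nu]\le2\bar\beta$. Suppose that $[\nu](x)>2\bar\beta$, and let $\nu_x$ be the restriction of $\nu$ to $\{T_1\le x<T_2\}$. Let $\nu'$ be the part of $\nu_x$ of mass $\bar\beta$ with the smallest values of $T_1$, and $\nu''$ the part of mass $\bar\beta$ with the largest values of $T_2$. Mass at a threshold is split proportionally. Then
$$[\nu'](z)=\bar\beta\wedge[\nu_x](z)\quad(z\le x),\qquad [\nu''](z)=\bar\beta\wedge[\nu_x](z)\quad(z\ge x).$$
Thus $\tilde\nu=\nu-\nu_x+(\nu'\vee\nu'')$ satisfies $\tilde\nu\le\nu$ and $[\tilde\nu]\ge\bar\beta\wedge[\nu]\ge\beta$. Its mass is smaller than that of $\nu$, a contradiction.

The marginal distribution functions of $\rho=\nu+\pi^-$ differ by $[\nu]-\beta\ge0$. The comonotone measure $\rho'$ with these marginals is therefore concentrated on $\{T_1\le T_2\}$. Put $H=\pi-\rho+\rho'$. Coupling $\rho$ and $\rho'$ so that their first coordinates agree gives
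$$W(\pi,H)\le\int|t_2-t_1|\,d\rho+\int(t_2-t_1)\,d\rho'=\int_0^1([\nu]+\beta)+\int_0^1([\nu]-\beta)\le4\bar\beta.\qquad\square$$

Let $\omega(h)=\sup_y\{F_2(y+h)-F_2(y)\}$.

**Theorem 2.1.** *Let $H,H'\in\mathcal H$ and $\varepsilon,h\ge0$. Suppose that $\|F_2'-F_2\|_\infty\le\varepsilon$ and*
$$F_1(y-h)-\varepsilon\le F_1'(y)\le F_1(y+h)+\varepsilon\quad\text{for all }y.$$
*Then*
$$d\big(\mathcal I(H),\mathcal I(H')\big)\le18\varepsilon+2h+4\omega(h).$$
*In particular, $d(\mathcal I(H),\mathcal I(H'))\le18\max_j\|F_j-F_j'\|_\infty$ for all $H,H'\in\mathcal H$.*

*Proof.* Let $(T_1,T_2)$ have any law in $\mathcal I(H)$. On an enlarged space, write $T_j=F_j^{-1}(U_j)$ with each $U_j$ uniform, and put $T_j'=(F_j')^{-1}(U_j)$. Then
$$\sum_jE|T_j-T_j'|=\sum_j\|F_j-F_j'\|_1\le2h+2\varepsilon .$$
The event $\{T_2'\le x<T_1'\}$ implies
$$U_2\le F_2(x-h)+\omega(h)+\varepsilon\quad\text{and}\quad U_1>F_1(x-h)-\varepsilon .$$
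The event $\{U_2\le F_2(x-h),\,U_1>F_1(x-h)\}$ is null, because $T_1\le T_2$. Hence Lemma 2.1 applies to the law of $(T_1',T_2')$ with $\bar\beta\le2\varepsilon+\omega(h)$. It gives an element of $\mathcal I(H')$ within $10\varepsilon+2h+4\omega(h)$ of the original law.

The hypotheses are symmetric in $H$ and $H'$, and the modulus of $F_2'$ is at most $\omega(h)+2\varepsilon$. Exchanging their roles completes the proof. $\square$

## 3. The marginals of the MLE

Replace $F_1,F_2$ by the step distribution functions that agree with them at the observation times and jump only there and at 1. This preserves their order and does not decrease (1.2). So maximizers exist by compactness, and the step version of a maximizer is again a maximizer.

Below, hats refer to an arbitrary element of $\hat{\mathcal I}_n$, and $S_{KM}$ is the Kaplan–Meier estimator of $S_2$. For an interval $I$ put
$$\Sigma(I)=\sum_{i:\,C_i\in I}\left\{\frac{b_i}{\hat D(C_i)}-\frac{a_i}{\hat S_1(C_i)}\right\},\qquad 0/0=0.$$
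Animals that die from the tumor contribute zero, so their unobserved $C_i$ may be included.

**Lemma 3.1.** *Every maximizer has the following properties.*

(i) *If $I=\{z\le y:\hat F_1(z)\ge v\}$ with $v>0$ and $y<1$, and $\hat D>0$ on $I$, then $\Sigma(I)\ge0$.*

(ii) *If $I=\{z\ge y:\hat F_1(z)\le v\}$ with $v<1$, then $\Sigma(I)\le0$.*

(iii) *$\hat S_2\le S_{KM}$.*

(iv) *For each $t\in[0,1)$ there are nonincreasing functions $\phi^a,\phi^b$ with values in $[0,1]$, vanishing on $[t,\infty)$, such that*
$$\phi^a\hat S_1+\phi^b\hat D=\hat F_2(t)-\hat F_2\quad\text{on }[0,t],\tag{3.1}$$
$$\hat F_2(t)=\frac1n\sum_i\big\{a_i\phi^a(Y_i)+b_i\phi^b(Y_i)+\Delta_{2,i}1_{\{Y_i\le t\}}\big\}.\tag{3.2}$$

*Proof.* In the step version, the values of $\hat F_1$ at the observations in $I$ can all be lowered slightly in case (i), and raised slightly in case (ii). The corresponding derivatives of $\ell$ are $-\Sigma(I)$ and $\Sigma(I)$.

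For (iii), let $y<1$ be the time of $j\ge1$ tumor deaths, with $r$ animals at risk. In the step version, multiply both survival functions by $1-\varepsilon$ on $[y,1]$. Differentiating at $\varepsilon=0$ gives
$$\frac{j\hat S_2(y)}{\hat S_2(y-)-\hat S_2(y)}\le r-j,$$
that is, $\hat S_2(y)\le(1-j/r)\hat S_2(y-)$. Multiplying these inequalities proves (iii) for the step version, whose survival function dominates the original one.

For (iv), the law $H^c$ of $(\hat F_1^{-1}(U),\hat F_2^{-1}(U))$, with $U$ uniform, is a maximizer. Multiply it by the density $1+\varepsilon\{1_{\{t_2\le t\}}-\hat F_2(t)\}$ and differentiate at zero. This gives (3.2), where $\phi^a(y)$ and $\phi^b(y)$ are the fractions of the intervals
$$(\hat F_1(y),1]\quad\text{and}\quad(\hat F_2(y),\hat F_1(y)]$$
that lie below $\hat F_2(t)$. The endpoints are nondecreasing in $y$, so these fractions are nonincreasing. They vanish for $y\ge t$. Where an interval is empty, define the fraction as the supremum of its later defined values, with $\sup\emptyset=0$. Adding the two lengths below $\hat F_2(t)$ gives (3.1). $\square$

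Part (iii) is analogous to the adjustment of risk sets for stochastically ordered samples in [8]. Part (iv) is a self-consistency equation of the kind used in [10]. Choosing the comonotone maximizer makes its coefficients bounded and monotone, even where $\hat D$ vanishes.

We use the following inequality from [4]: for an absolute constant $C_0$ and all $x>0$,
$$P\big(\sqrt n\,\|(1-G)(S_{KM}-S_2)\|_\infty>x\big)\le2.5\,e^{-2x^2+C_0x}.\tag{3.3}$$

**Lemma 3.2.** *There is $A=A(c)$ with the following property. Let $H\in\mathcal H$ and $0<h\le1$, and suppose that $k=A\sqrt{\log n/(nh)}\le1$. With probability at least $1-1/n$, both of the following hold.*

(a) *On $[0,1]$, $S_{KM}$ and the empirical subdistribution functions of the three types of observation are uniformly within $k$ of their population versions.*

(b) *For every interval $I\subset[0,1]$ of length at least $h$,*
$$D\ge2k\text{ on }I\ \Longrightarrow\ \sum_{C_i\in I}\Big\{\frac{b_i}{D(C_i)-k}-\frac{a_i}{S_1(C_i)+k}\Big\}>0,$$
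$$S_1\ge2k\text{ on }I\ \Longrightarrow\ \sum_{C_i\in I}\Big\{\frac{a_i}{S_1(C_i)-k}-\frac{b_i}{D(C_i)+k}\Big\}>0.$$

*Proof.* Part (a) follows from (3.3) and the Dvoretzky–Kiefer–Wolfowitz inequality.

Note that $nh\ge A^2\log n$. Apply the binomial Chernoff bound to a grid of intervals of length $h/2$. Outside an event of probability $(2/h)e^{-cnh/16}$, every $I$ as in (b) contains at least $cnh/4$ of the $C_i$.

Condition on all the $C_i$. Let $\zeta$ be a summand of the first sum at a point where $D\ge2k$, and put $w=(D-k)^{-1}+(S_1+k)^{-1}\ge1$. Then
$$E\zeta=kw,\qquad E\zeta^2\le2w,\qquad|\zeta|\le1/k.$$
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain $Ee^{-k\zeta/4}\le e^{-k^2/8}$. A sum of at least $cnh/4$ such terms is therefore nonpositive with probability at most $n^{-cA^2/32}$. There are at most $n^2$ runs of consecutive order statistics of the $C_i$. The second sum is symmetric to the first, and a union bound with $A$ large finishes the proof. $\square$

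The next proof combines a local averaging argument, familiar from isotonic regression (see, e.g., [15]), with a quantitative form of the Volterra argument in [10].

**Theorem 3.1.** *Let $H\in\mathcal H$ and $0<h\le1$, and put $\varepsilon=B\{h+\sqrt{\log n/(nh)}\}$ for a suitable $B$. With probability at least $1-1/n$, every maximizer satisfies*
$$\|\hat F_2-F_2\|_\infty\le\varepsilon,\qquad F_1(y-h)-\varepsilon\le\hat F_1(y)\le F_1(y+h)+\varepsilon\quad\text{for all }y.$$

*Proof.* The result is trivial if $k>1$, so we work on the event of Lemma 3.2. Put $e_j=\hat F_j-F_j$ and $e^*(t)=\sup_{z\le t}|e_2(z)|$. We first show that
$$F_1(y-h)-3k\le\hat F_1(y)\le F_1(y+h)+e^*(y+h)+2k.\tag{3.4}$$

Suppose the left inequality fails. Then $I=\{z\ge y-h:\hat F_1(z)\le\hat F_1(y)\}$ satisfies $[y-h,y]\subset I\subset[0,1)$. On $I$ we have $e_1\le-3k$, while $e_2\ge-k$ by Lemma 3.1(iii). Hence $0\le\hat D\le D-2k$ and $\hat S_1\ge S_1+k$ on $I$. Lemma 3.2(b) gives $\Sigma(I)>0$, contradicting Lemma 3.1(ii).

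Suppose the right inequality fails. Then $I=\{z\le y+h:\hat F_1(z)\ge\hat F_1(y)\}$ satisfies $[y,y+h]\subset I\subset[0,1)$. On $I$ we have $0\le\hat S_1\le S_1-2k$ and $\hat D\ge D+k$. Thus $\Sigma(I)<0$, contradicting Lemma 3.1(i). This proves (3.4).

The functions in (3.2) are monotone with values in $[0,1]$, so replacing the empirical measure there by the true one costs at most $3k$. Use (3.1), the identities $S_1=\hat S_1+e_1$ and $D=\hat D-e_1+e_2$, and
$$P(T_2\le t\wedge C)=\{1-G(t)\}F_2(t)+\int_0^tF_2\,dG .$$
This yields
$$\Big|\{1-G(t)\}e_2(t)+\int_0^t\big\{(1-\phi^b)e_2+(\phi^b-\phi^a)e_1\big\}\,dG\Big|\le3k.$$
By (3.4), $|e_1(y)|\le F_1(y+h)-F_1(y-h)+e^*(y+h)+3k$. Since $e^*\le1$,
$$\int_0^t|e_1|\le3h+3k+\int_0^te^* .$$
Together with (1.1), these bounds give
$$e^*(t)\le c^{-2}\Big\{3h+6k+2\int_0^te^*\Big\},\qquad 0\le t<1.$$
Gronwall's inequality shows that $e^*\le B(h+k)$. Substitution in (3.4) completes the proof. $\square$

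## 4. Rate of convergence of the set of MLEs

For $0<\alpha\le1$ let $\mathcal H(\alpha,L)=\{H\in\mathcal H:\omega(h)\le Lh^\alpha\text{ for all }h>0\}$. This restricts only $F_2$. Expectations are outer expectations where necessary.

**Theorem 4.1.** *Under (1.1), for every $H\in\mathcal H$ and $n\ge2$,*
$$E\,d\big(\hat{\mathcal I}_n,\mathcal I(H)\big)\le B\inf_{0<h\le1}\Big\{\omega(h)+\sqrt{\frac{\log n}{nh}}\Big\}.$$
*On $\mathcal H(\alpha,L)$ this is at most $B(1+L)(\log n/n)^{\alpha/(2\alpha+1)}$.*

*Proof.* The set $\hat{\mathcal I}_n$ is the union of the sets $\mathcal I(\hat H)$ over all maximizers $\hat H$. On the event of Theorem 3.1, apply Theorem 2.1 to each of them. Off that event use $d\le2$. Finally, $h\le2\omega(h)$, because at most $2/h$ intervals of the form $(y,y+h]$ cover $[0,1]$. For the last assertion take $h=(\log n/n)^{1/(2\alpha+1)}$. $\square$

The variance of $T_2-T_1$ is 4-Lipschitz for $W$. So every estimator $\mathcal S\subset\mathcal H$ of the identified set satisfies
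$$\Big|\sup_{H'\in\mathcal S}\operatorname{Var}_{H'}(T_2-T_1)-V^+(H)\Big|\le4\,d\big(\mathcal S,\mathcal I(H)\big).\tag{4.1}$$
Upper bounds therefore pass from the set to $V^+$, and lower bounds pass from $V^+$ to the set.

The lower bounds come from short pauses in onset. If $F_1$ is held constant on a short interval and then jumps back to its original value, $D$ acquires a narrow dip. Such a dip is hard to detect, but it can lower $m(s,t)$ on a set of fixed area.

Suppose $F_1$ is lowered by a function $\rho_j\ge0$ vanishing outside an interval $I_j$, and $F_2$ is unchanged. The likelihood ratio of one observation is $1+\psi_j(X)$, where
$$\psi_j=\rho_j(Y)\Big\{\frac a{S_1(Y)}-\frac b{D(Y)}\Big\},\qquad E\psi_j^2=\int\frac{\rho_j^2}{\sigma^2},\qquad \sigma^2=\frac{S_1D}{S_2\,g}.\tag{4.2}$$
The following lemma is a version of a standard mixture argument; compare [7].

**Lemma 4.1.** *Let the base model and $M$ such alternatives, with disjoint $I_j$, depend on $n$. Suppose that $M\to\infty$, $\max_j\|\psi_j\|_\infty\to0$, and $n\max_jE\psi_j^2\le2\gamma\log M$ for a fixed $\gamma<1$. Then $L_j=\prod_i\{1+\psi_j(X_i)\}$ satisfies $E|M^{-1}\sum_jL_j-1|\to0$ under the base model.*

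*Proof.* Choose $p\in(1,2)$ with $p\gamma<1$. By Taylor expansion,
$$EL_j^p\le\exp\big\{(1+o(1))\,p(p-1)\,nE\psi_j^2/2\big\}\le M^{\gamma p(p-1)+o(1)}.$$
Given all $(Y_i,\Delta_{2,i})$, the $L_j$ are independent with mean one. For independent centered variables, $E|\sum Z_j|^p\le2\sum E|Z_j|^p$ by [3]. Hence
$$E\Big|M^{-1}\sum_jL_j-1\Big|^p\le2M^{1-p}\big\{1+M^{\gamma p(p-1)+o(1)}\big\}\to0.\qquad\square$$

We combine this with Le Cam's bound. If every alternative lowers $V^+$ by at least $\tau$, and their mixture is within total variation distance $o(1)$ of the base law of the sample, then every estimator has maximal absolute risk at least $(1-o(1))\tau/2$.

**Theorem 4.2.** *Let $0<\alpha\le1$ and $L\ge2$, and assume (1.1). Over $\mathcal H(\alpha,L)$, the minimax risks for estimating $\mathcal I(H)$ with loss $d$, and $V^+(H)$ with absolute loss, are both of exact order $(\log n/n)^{\alpha/(2\alpha+1)}$. This holds whether or not $G$ is known.*

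*Proof.* By Theorem 4.1 and (4.1), only the lower bound for $V^+$ remains. Let $N$ be a multiple of 4 and put $h=N^{-1/\alpha}$. Let $F_2$ increase linearly by $1/N$ on each $I_j=[j/N,j/N+h)$, $0\le j<N$, and be constant elsewhere. Considering separately $x\le h$, $h\le x\le1/N$ and $x\ge1/N$ shows that $\omega(x)\le2x^\alpha$. Put $F_1=(F_2+\frac14)\wedge1$ on $[0,1]$, so that $D=\frac14$ on $[0,\frac34]$.

For $N/4\le j<N/2$, alternative $j$ holds $F_1$ at the value $F_1(j/N)$ on $I_j$. Then $\rho_j\le1/N$, and $S_1,D\ge\frac14$ on $I_j$, so $E\psi_j^2\le8h/(cN^2)$. Lemma 4.1 applies if $N\sim A'(n/\log n)^{\alpha/(2\alpha+1)}$ with $A'$ large.

Each alternative lowers $m$ by $1/N$ on $[0,\frac14]\times[\frac12,\frac34]$ and raises it nowhere. It changes $\mu^2$ by at most $2h/N$. By (1.3), it lowers $V^+$ by at least $1/(8N)-2h/N$. Le Cam's bound gives the result. $\square$

## 5. Moment functionals of the duration

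By Theorem 4.2, the largest compatible variance is as hard to estimate as the whole identified set. The smallest is much easier.

**Theorem 5.1.** *Under (1.1) there are estimators $\tilde\mu$ and $\tilde V^-$, not depending on $G$, such that*
$$\sup_{H\in\mathcal H}E\big\{|\tilde\mu-\mu|+|\tilde V^--V^-(H)|\big\}\le Bn^{-1/2}.$$

*Proof.* Put $J(x)=\int_x^1S_1$. Then $ET_1=J(0)$ and $ET_1^2=2\int_0^1J$. Under the comonotone coupling,
$$ET_1T_2=\int_0^1\!\!\int_0^1S_1(s)\wedge S_2(t)\,ds\,dt=\int_0^1\min_{0\le x\le1}\{xS_2(t)+J(x)\}\,dt.$$
These formulas express $\mu$ and $V^-$ as functionals of $(J,S_2)$ that are Lipschitz for the supremum norm on functions with values in $[0,1]$. By (3.3), it suffices to estimate $J$ with expected uniform error at most $Bn^{-1/2}$.

Let $Z_1<Z_2<\cdots$ be the observed sacrifice times, with indicators $a_{(j)}$, and let $Z_0=0$. Define $\tilde S=a_{(j)}S_{KM}(Z_j)$ on $(Z_{j-1},Z_j]$, and $\tilde S=0$ after the last sacrifice. Put $\tilde J(x)=\int_x^1\tilde S$. Replacing $S_{KM}$ by $S_2$ costs at most $Bn^{-1/2}$ in expectation.

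Given all $(Y_i,\Delta_{2,i})$, the variables $a_{(j)}S_2(Z_j)$ are independent, with means $S_1(Z_j)$ and variances at most $S_2(Z_j)$. The probability of no sacrifice in $(s,t)$ is at most $e^{-cn(t-s)S_2(t)}$. By Doob's inequality, the expected squared supremum of the centered part of $\tilde J$ is at most
$$4E\sum_j(Z_j-Z_{j-1})^2S_2(Z_j)\le8\iint_{s<t}S_2(t)e^{-cn(t-s)S_2(t)}\,ds\,dt\le\frac8{cn}.$$

For the bias, let $y^+$ be the first sacrifice time at or after $y$, or 1 if there is none. Then
$$0\le S_1(y)-S_1(y^+)\le S_1(y)-S_1(y+h)+S_2(y+h)1_{\{\text{no sacrifice in }(y,y+h)\}}.$$
The expected integral of the right side is at most $h+1/(cnh)$. Take $h=n^{-1/2}$. $\square$

We next show that the slow rate for $V^+$ persists near smooth models. Let $H_0\in\mathcal H$ have marginals $F_{01},F_{02}$, put $D_0=F_{01}-F_{02}$, and assume:

(A1) The marginals have continuous densities $f_1,f_2$ on $[0,1]$. The functions $f_1,f_2,D_0$ are positive on $(0,1)$, and $g$ is continuous on $[0,1]$.

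(A2) $f_1\ne f_2$ almost everywhere, and for almost all $s<t$ the function $D_0$ has a unique minimizer $r(s,t)$ on $[s,t]$.

With $\sigma^2$ from (4.2) evaluated at $H_0$, and $\sigma^2(1)=0$, define
$$\kappa=(2f_2\sigma^2)^{1/3},\qquad\theta=1\wedge\frac{f_1}{f_2},\qquad \Gamma(H_0)=\iint_{0<s<t<1}(\kappa\theta)\big(r(s,t)\big)\,ds\,dt>0.$$
Let $\mathcal N_\varepsilon$ consist of the $H\in\mathcal H$ for which $\|F_j-F_{0j}\|_\infty\le\varepsilon$, $j=1,2$, and $F_2$ has a density bounded by $f_2+\varepsilon$. Put
$$\delta_n=\Big(\frac{\log n}n\Big)^{1/3},\qquad R_n(\varepsilon)=\inf_{\tilde V}\sup_{H\in\mathcal N_\varepsilon}E|\tilde V-V^+(H)|.$$

**Theorem 5.2.** *Assume (1.1), (A1) and (A2), with $G$ fixed and known. Then*
$$\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\frac{R_n(\varepsilon)}{\delta_n}=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac{R_n(\varepsilon)}{\delta_n}=\Gamma(H_0).$$

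The proof is in the Appendix.

**Remark 5.1.** The lower bound for estimating $F_1(t)$ in [9], recalled in [10, (1.5)], is proportional to $(f_1\sigma^2)^{1/3}$. In $\kappa$ the death density replaces the onset density, because $f_2$ is the greatest speed at which $D$ can fall. The factor $\theta$ is the largest fraction of time for which $D$ can be constant while staying close to $D_0$.

**Example 5.1.** Let $H_0$ be uniform on the triangle, as in the first component of Example 3 of [10]. Then $D_0(t)=2t(1-t)$, and the duration has variance $1/18$. The identified interval is
$$[V^-,V^+]=\Big[\frac\pi4-\frac79,\ \frac5{36}\Big]\approx[0.008,\ 0.139].$$
Here $r(s,t)=s$ if $s+t<1$, and $r(s,t)=t$ if $s+t>1$. For continuous $g$ satisfying (1.1),
$$\Gamma(H_0)=2\int_0^1|1-2r|\,\min\Big\{1,\frac{1-r}r\Big\}\Big\{\frac{r^2(1-r)^2}{(1+r)g(r)}\Big\}^{1/3}dr.$$

## 6. Concluding remarks

Under (1.1) and for continuous $F_2$, every bivariate MLE is asymptotically close to a compatible joint law, and every compatible joint law is close to an MLE. The duration distribution returned by one run of the EM algorithm is thus, in general, only one of many equally supported answers. The set of all maximizers describes the possibilities at the minimax rate over the Hölder classes of Theorem 4.2.

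Our results assume bounded support, so they do not cover the exponential examples of [10]. The lower bounds use onset distributions with jumps, and smoothness assumptions on $F_1$ could change the rates. Theorem 3.1 does not give the $\sqrt n$ rate for $\hat F_2$ conjectured in [10], which is not needed here. The estimators in Section 5 are not the plug-in MLEs, and the one in Theorem 5.2 uses $G$, $H_0$ and $\varepsilon$. We do not know the exact risk constant of the plug-in MLE of $V^+$.

## 7. Appendix

We prove Theorem 5.2. Double integrals are over $0<s<t<1$. The balance between bias and maximal noise follows Korostelev [11], and the centering of the estimated minimum follows Lepski's treatment of the maximum of a signal [13]. The factor $\theta$ requires an additional argument in both bounds.

### 7.1. The lower bound

Fix $\varepsilon>0$ and keep $F_2=F_{02}$. For a large integer $N$, let $x_j=j/N$. On $[x_j,x_{j+1})$ define
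$$F_1^*(y)=\min\{F_{01}(x_j)+F_{02}(y)-F_{02}(x_j),\ F_{01}(x_{j+1})\},$$
and put $F_1^*(1)=1$. This is a distribution function above $F_{02}$, and it converges uniformly to $F_{01}$ as $N\to\infty$.

The function $D^*=F_1^*-F_{02}$ equals $D_0(x_j)$ on an initial interval $P_j$ of the cell, of positive length. If $D_0(x_{j+1})\ge D_0(x_j)$, this plateau is the whole cell. Otherwise $D^*$ decreases after the plateau to $D_0(x_{j+1})$.

Let $\sigma_*^2$ be the function in (4.2) for this model, and put $\kappa_j=\inf_{P_j}(2f_2\sigma_*^2)^{1/3}$. We use only the cells $1\le j\le N-2$, on which $D^*$, $S_1^*$ and $\kappa_j$ are bounded away from zero for fixed $N$. As $N\to\infty$, uniformly for $x_j$ in compact subsets of $(0,1)$,
$$N|P_j|-\theta(x_j)\to0,\qquad\kappa_j-\kappa(x_j)\to0.\tag{7.1}$$

Fix $N$, an integer $Q$, and $\gamma\in(0,1)$. Cut each $P_j$ into $Q$ equal pieces. Each piece contains $M\asymp\delta_n^{-1}$ disjoint intervals $[z,z')$ with $F_{02}(z')-F_{02}(z)=\gamma\kappa_j\delta_n$. Holding $F_1^*$ constant on such an interval creates a dip of that depth. By (4.2), the corresponding $\psi$ satisfies
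$$nE\psi^2\le\frac{2n}{\kappa_j^3}\int_z^{z'}\{F_{02}(y)-F_{02}(z)\}^2f_2(y)\,dy=\tfrac23\gamma^3\log n=(2\gamma^3+o(1))\log M.$$

Choose one dip uniformly and independently in each piece. For $N$ large and then $n$ large, the base model and all these alternatives belong to $\mathcal N_\varepsilon$. Because the pieces are disjoint, the likelihood ratio of the mixture is a product of a fixed number of the averages in Lemma 4.1. It tends to 1 in probability and has mean 1, so it tends to 1 in $L_1$.

Let $w_N(s,t)$ be the largest $\kappa_j$ for which
$$|P_j\cap[s,t]|>0\quad\text{and}\quad D_0(x_j)=\inf_{[s,t]}D^*,$$
or zero if there is none. Define $w_{N,Q}$ in the same way, but require $[s,t]$ to contain a whole piece of $P_j$. Every alternative lowers $m$ by at least $\gamma\delta_nw_{N,Q}$ and changes $\mu$ by $O(\delta_n^2)$. By (1.3) and Le Cam's bound,
$$\liminf_nR_n(\varepsilon)/\delta_n\ge\gamma\iint w_{N,Q}.$$
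Letting $Q\to\infty$ and $\gamma\uparrow1$ replaces the right side by $\iint w_N$.

Now let $N\to\infty$. Since $D^*\to D_0$ uniformly, its infimum on $[s,t]$ is eventually determined by any fixed neighborhood of $r=r(s,t)$. By (A2), almost every $(s,t)$ falls into one of three cases.

1. *$s<r<t$.* Then $\theta(r)=1$. On a closed cell, $D^*$ attains its minimum at an endpoint. So its infimum on $[s,t]$ is attained at grid points tending to $r$, and $\liminf w_N\ge\kappa(r)$.
2. *$r=s$ and $f_1(s)>f_2(s)$.* Again $\theta(r)=1$. Near $s$, the function $D^*$ is nondecreasing and the plateaus are whole cells. Hence $\liminf w_N\ge\kappa(s)$.
3. *$r=t$ and $f_1(t)<f_2(t)$.* Near $t$, the function $D^*$ is nonincreasing. Hence $w_N(s,t)\ge\kappa(t)-o(1)$ whenever $t$ is interior to a plateau.

By (7.1), the indicator of $\bigcup_jP_j$ converges weak\* to $\theta$. Use this and bounded convergence in case 3, and Fatou's lemma in the other cases. We obtain $\liminf_N\iint w_N\ge\Gamma(H_0)$, which proves the lower bound for every $\varepsilon>0$.

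### 7.2. The upper bound

Fix $\varepsilon>0$. Order symbols refer to $n\to\infty$ and are uniform over $H\in\mathcal N_\varepsilon$ and the time arguments. Define the positive continuous functions
$$\lambda=f_2+\varepsilon,\qquad v=\sigma^2+2\varepsilon/c,\qquad\kappa_\varepsilon=(2\lambda v)^{1/3}.$$
Since $F_1$ is nondecreasing, every $H\in\mathcal N_\varepsilon$ satisfies
$$D(y)\le D(z)+\int_y^z\lambda,\qquad y\le z.\tag{7.2}$$

*Step 1: local averages.* Put $p=D_0/(1-F_{02})$ on $[0,1)$. Let $\xi_i=\{b_i-p(Y_i)\}/g(Y_i)$ for a sacrifice, and $\xi_i=0$ otherwise. Let $K(x)=2(1-x)1_{[0,1]}(x)$ and $K_h=h^{-1}K(\cdot/h)$, so that $\int xK=\frac13$ and $\int K^2=\frac43$. For $h\le z\le1$ define
$$\tilde D_h(z)=\frac1n\sum_iK_h(z-Y_i)\xi_i+\int K_h(z-y)p(y)S_{KM}(y)\,dy.$$
Let $Z_h(z)$ be the first term minus its mean, and put $\bar D_h(z)=\int K_h(z-y)D(y)\,dy$. Then
$$|\tilde D_h(z)-\bar D_h(z)-Z_h(z)|\le\sup_{[0,1]}|S_{KM}-S_2|,$$
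and the right side has expectation $o(\delta_n)$. For $h\to0$, (7.2) gives
$$\inf_{[z-h,z]}D\le\bar D_h(z)\le D(z)+(1+o(1))\lambda(z)h/3.\tag{7.3}$$
Moreover $\{D(1-p)^2+S_1p^2\}/g\le v$, so
$$\operatorname{Var}Z_h(z)\le(1+o(1))\frac{4v(z)}{3nh}.$$

We use the bandwidths $h_0=n^{-1/3}$ and $h(z)=\kappa_\varepsilon(z)\delta_n/\lambda(z)$, and the grid $h_0\mathbb Z$. Put $\eta=h_0\log n$, so that $h(z)=o(\eta)$. The variables $K_h(z-Y_i)\xi_i$ are $O(1/h)$. Bernstein's inequality gives, for $u>0$,
$$P\Big(|Z_{h(z)}(z)|>\tfrac23\kappa_\varepsilon(z)\delta_nu\Big)\le2\exp\Big\{-\frac{u^2\log n}{3(1+o(1)+O(\delta_nu))}\Big\}.$$
For fixed $u_0>1$ and large $n$, this is at most $2n^{-u/3}$ for all $u\ge u_0$. Summing over the at most $n^{1/3}$ grid points in $[\eta,1]$ and integrating in $u$ gives
$$E\max_z\Big(|Z_{h(z)}(z)|-\tfrac23\kappa_\varepsilon(z)\delta_n\Big)_+=o(\delta_n).\tag{7.4}$$
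At any one point, the variance bound gives $E|Z_{h(z)}(z)|=o(\delta_n)$. Over any $O(\log n)$ prescribed points, Bernstein's inequality gives
$$E\max|Z_{h_0}|=O\big(h_0\sqrt{\log\log n}\big)=o(\delta_n).\tag{7.5}$$

*Step 2: the estimator.* For $2h_0\le s<t$, consider the grid points in $(s-h_0,t]$. Call such a point *inner* if it lies in $[s+\eta,t-\eta]$, and *outer* otherwise. There are $O(\log n)$ outer points. Put
$$D^\circ(z)=\begin{cases}\tilde D_{h(z)}(z)+\kappa_\varepsilon(z)\delta_n/6,&z\text{ inner},\\ \tilde D_{h_0}(z),&z\text{ outer},\end{cases}\qquad \tilde m(s,t)=\min_zD^\circ(z).$$
Set $\tilde m=0$ for $s<2h_0$. With $\tilde\mu$ from Theorem 5.1, the estimator is $\tilde V=2\iint\tilde m-\tilde\mu^2$.

Write $\Xi$ for any nonnegative random function of $(s,t)$ with $\iint E\Xi=o(\delta_n)$. The error on $\{s<2h_0\}$ is of this kind. So is $m(s,t)-m(s-2h_0,t)$, whose integral is at most $2h_0$. From (7.3)–(7.5), simultaneously in $z$,
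$$D^\circ(z)\ge m(s,t)-\Xi\quad(z\text{ outer}),$$
$$D^\circ(z)\ge\inf_{[z-h(z),z]}D-\tfrac12\kappa_\varepsilon(z)\delta_n-\Xi\quad(z\text{ inner}).$$
For inner $z$, the interval $[z-h(z),z]$ is contained in $[s,t-\eta]$. Call an inner point *critical* if
$$\inf_{[z-h(z),z]}D\le m(s,t)+\delta_n\|\kappa_\varepsilon\|_\infty.$$
Only critical points can make $\tilde m$ smaller than $m-\Xi$.

For the other direction, let $z_*$ be the first minimizer of $D$ among the grid points considered. It is nonrandom, and $D(z_*)\le m(s,t)+O(h_0)$ by (7.2). If $z_*$ is outer, then $D^\circ(z_*)\le m+\Xi$. If it is inner, then it is critical for large $n$, and (7.3) gives
$$D^\circ(z_*)\le m+\big(\tfrac13+\tfrac16\big)\kappa_\varepsilon(z_*)\delta_n+\Xi.$$

Let $\chi(s,t)$ be the indicator that a critical point exists; it is nonrandom. Put $m_0(s,t)=\min_{[s,t]}D_0$ and
$$\bar\kappa_\varepsilon(s,t)=\max\{\kappa_\varepsilon(z):z\in[s,t],\ D_0(z)\le m_0(s,t)+5\varepsilon\}.$$
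Since $\|D-D_0\|_\infty\le2\varepsilon$, every critical point belongs to this set for large $n$. We have shown that $|\tilde m-m|\le\frac12\delta_n\bar\kappa_\varepsilon\chi+\Xi$. Hence
$$\delta_n^{-1}E|\tilde V-V^+(H)|\le\iint\bar\kappa_\varepsilon\chi+o(1).\tag{7.6}$$
By (A2), $\bar\kappa_\varepsilon(s,t)\to\kappa(r(s,t))$ boundedly and almost everywhere as $\varepsilon\downarrow0$.

*Step 3: how often a critical point exists.* For $t\ge s+\eta$ put
$$q(s,t)=\{m(s,t-\eta)-m(s,t)\}/\eta.$$
By (7.2), $q\le\lambda(t)+o(1)$. If $\chi=1$, then $q=O(\delta_n/\eta)=o(1)$. In either case,
$$\lambda(t)\chi\le\lambda(t)-q+o(1).\tag{7.7}$$
Let $\varphi\ge0$ be smooth, with compact support in $\{0<s<t<1\}$. A change of variable and $\|m-m_0\|_\infty\le2\varepsilon$ give
$$\iint\varphi q=\iint m\,\partial_t\varphi+o(1)\ge-\iint\varphi\,\partial_tm_0-2\varepsilon\|\partial_t\varphi\|_1-o(1).\tag{7.8}$$
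The integration by parts is valid because $m_0$ is Lipschitz.

If $r(s,t)<t$, then $m_0(s,\cdot)$ is locally constant at $t$. Also $D_0'(r)\ge0$ at $r=r(s,t)$, so $\theta(r)=1$. If $r(s,t)=t$ and $D_0'(t)<0$, the right derivative of $m_0(s,\cdot)$ is $f_1(t)-f_2(t)$. Thus, almost everywhere,
$$-\partial_tm_0(s,t)=f_2(t)\{1-\theta(r(s,t))\}.$$
Combining this with (7.6)–(7.8) gives
$$\limsup_n\frac{R_n(\varepsilon)}{\delta_n}\le\iint|\bar\kappa_\varepsilon-\varphi\lambda(t)|+\iint\varphi\,\{\varepsilon+f_2(t)\theta(r(s,t))\}+2\varepsilon\|\partial_t\varphi\|_1.$$
Let $\varepsilon\downarrow0$. Then choose $\varphi$ so that $\varphi(s,t)f_2(t)$ tends to $\kappa(r(s,t))$ in $L_1$, which is possible because $f_2$ is continuous and positive on $(0,1)$. The right side tends to $\Gamma(H_0)$. $\square$

## References

[1] H. Ahn, H. Moon, and R. L. Kodell. Estimation of lag time between onset of and death from an occult tumor. *J. Biopharm. Statist.*, 18, 2008.

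[2] S. Arnold, I. Molchanov, and J. F. Ziegel. Bivariate distributions with ordered marginals. *J. Multivariate Anal.*, 177:104585, 2020.

[3] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 36:299–303, 1965.

[4] D. Bitouzé, B. Laurent, and P. Massart. A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.*, 35:735–763, 1999.

[5] B. Côté and R. Wang. Probability of worthwhile effect of monotone-response treatments. arXiv:2607.14414, 2026.

[6] G. E. Dinse and S. W. Lagakos. Nonparametric estimation of lifetime and disease onset distributions from incomplete observations. *Biometrics*, 38:921–932, 1982.

[7] L. Dümbgen and V. G. Spokoiny. Multiscale testing of qualitative hypotheses. *Ann. Statist.*, 29:124–152, 2001.

[8] R. L. Dykstra. Maximum likelihood estimation of the survival functions of stochastically ordered random variables. *J. Amer. Statist. Assoc.*, 77:621–628, 1982.

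[9] A. E. Gomes. Asymptotics for a weighted least squares estimator of the disease onset distribution function for a survival-sacrifice model. *Ann. Inst. Statist. Math.*, 56:683–700, 2004.

[10] A. E. Gomes, P. Groeneboom, and J. A. Wellner. Nonparametric estimation of the lifetime and disease onset distributions for a survival-sacrifice model. *Electron. J. Statist.*, 13:3195–3242, 2019.

[11] A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*, 38:737–743, 1993.

[12] M. J. van der Laan, N. P. Jewell, and D. Peterson. Efficient estimation of the lifetime and disease onset distribution. *Biometrika*, 84:539–554, 1997.

[13] O. V. Lepski. Estimation of the maximum of a nonparametric signal to within a constant. *Theory Probab. Appl.*, 38, 1993.

[14] L. Mao. Nonparametric identification and estimation of current status data in the presence of death. *Statist. Neerlandica*, 73, 2019.

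[15] A. Mösching and L. Dümbgen. Monotone least squares and isotonic quantiles. *Electron. J. Statist.*, 14:24–49, 2020.

[16] M. Nutz and R. Wang. The directional optimal transport. *Ann. Appl. Probab.*, 32:1400–1420, 2022.

[17] B. W. Turnbull and T. J. Mitchell. Nonparametric estimation of the distribution of time to onset for specific diseases in survival/sacrifice experiments. *Biometrics*, 40:41–50, 1984.
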